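# Choosing the Equivalent Sample Size: Formula versus Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDeu score of a Bayesian network depends strongly on the equivalent sample size (ESS), and Steck proposed an explicit formula for the best ESS-value. We determine how far this formula can be improved in the worst case. Consider a sparse graph with $n$ variables and $d$ parameters, a sample of size $N$, and $\nu=\min\{n,N\}$. In our first contribution, we prove that the formula falls short of the optimal log marginal likelihood by at most $(\frac12+o(1))\,d\log\nu$ whenever the graph is decomposable or was learned from the data. In our second contribution, we show for $\log N=\nu^{o(1)}$ that *no continuous formula* has a smaller leading term, even on forests of binary variables. A rule that may jump, but sees the data through $m$ continuous statistics, can gain a factor of $m+1$ and no more. Locating the optimum itself is much harder: almost $N/2$ additive statistics cannot tell whether the optimal ESS is below 1 or infinite.

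## 1 INTRODUCTION

The BDeu score [Buntine, 1991, Heckerman *et al.*, 1995] has a single free parameter, the *equivalent sample size* (ESS). Its value can change the learned graph drastically [Steck & Jaakkola, 2002, Silander *et al.*, 2007], which led Silander *et al.* to choose it by maximizing the marginal likelihood. To explain which properties of the data determine the maximizer, Steck [2008] approximated it by the ratio of two sums over the nodes. His derivation is heuristic, but the formula agreed well with the exact maximizer on 20 data sets.

Later work derived asymptotic expansions of the score that support Steck's qualitative conclusions [Ueno, 2010, 2011]; see [Scutari, 2018] for a review. Ueno [2011] also pointed out that a single ESS is hard to choose when skewed and uniform tables occur together. To our knowledge, neither an error bound for the formula nor a limit on competing formulas has been proved.

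Our first contribution (Section 3) is an error bound that does not grow with the sample size and allows zero cell counts. Our second contribution (Section 4) is a matching lower bound for all continuous formulas, together with the exact gain available to discontinuous ones. For the complete graph, the marginal likelihood is unimodal in the ESS [Good, 1975, Levin & Reeds, 1977]. Our lower bounds exploit the fact that for a forest it can have widely separated peaks.

## 2 BRIEF REVIEW OF THE OPTIMAL ESS

Let $G$ be a directed acyclic graph over variables $X_1,\dots,X_n$, each with at least two states, and let $\Pi_i$ be the parents of $X_i$. We fix a constant $K\ge4$ and call $G$ *sparse* if each contingency table has $|X_i||\Pi_i|\le K$ cells. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $K$ and, in Section 4.1, on $m$. We assume $n,N\ge3$.

The data $D$ are complete. We allow weighted records, as long as every cell count in the tables of $G$ is zero or at least one.

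Each pair $j=(i,\pi_i)$ of a variable and a parent state is a *row*. It has $r_j=|X_i|$ cells with counts $N_{jk}$, total $N_j$, and prior weight $w_j=1/|\Pi_i|$. Let $\theta_j$ be its empirical distribution and $u$ the uniform one, with $\theta_j=u$ for an empty row. The number of parameters is $d=\sum_j(r_j-1)\asymp n$. Up to a term that depends on neither $G$ nor the ESS $\alpha$, the log marginal likelihood is

$$L(\alpha)=\sum_j\Big[N_j\log r_j+\log\frac{\Gamma(w_j\alpha)}{\Gamma(N_j+w_j\alpha)}+\sum_k\log\frac{\Gamma(N_{jk}+w_j\alpha/r_j)}{\Gamma(w_j\alpha/r_j)}\Big].\tag{1}$$

Values at $0$ and $\infty$ are limits, and $L(\infty)=0$.

Steck alternates between optimizing the graph and optimizing the ESS, starting from the graph that maximizes BIC. He replaces the maximization of $L$ by a formula (Eq. 18 in [Steck, 2008]), which can be written as

$$\alpha^S=\frac{d^{\rm eff}}{F+R},\qquad F=\sum_j\frac{N_j}{N}e_j,\qquad R=\sum_jw_j\,\mathrm{KL}(u\|\theta_j^+).\tag{2}$$

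Here $e_j=\mathrm{KL}(\theta_j\|u)$, and $d^{\rm eff}$ is the number of non-empty cells minus the number of non-empty rows. The distribution $\theta_j^+$ is obtained by raising zero counts to one and renormalizing. This is our reading of Steck's convention for zeros; our lower bounds use only positive counts. The numerator and denominator never vanish together, so $\alpha^S\in[0,\infty]$ is a continuous function of the counts. We have

$$F\le n\log K,\qquad F+R\le n\log(N+K),\qquad L(\alpha)\le NF,\tag{3}$$

where the last inequality bounds the marginal likelihood by the maximum likelihood.

We judge an ESS-value by its *loss* for the given graph,
$$\Lambda(\alpha)=\sup L-L(\alpha).$$

## 3 STECK'S FORMULA: ITS LOSS IN THE SCORE

This section contains our first contribution. We split the score into a fit and a penalty, and then bound how much can be gained by moving away from $\alpha^S$.

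### 3.1 FIT AND PENALTY

**Definition:** *With $b=w_j\alpha$ and $\bar\theta_j=(N_j\theta_j+bu)/(N_j+b)$, the fit and the penalty of row $j$ are*
$$A_j(\alpha)=(N_j+b)\,\mathrm{KL}(\bar\theta_j\|u),\qquad P_j(\alpha)=\frac12\sum_k\log\Big(1+\frac{r_jN_{jk}}b\Big)-\frac12\log\Big(1+\frac{N_j}b\Big).$$
*Their sums over all rows are $A$ and $P$.*

Expansions of the following kind appear in [Steck & Jaakkola, 2002, Ueno, 2010, 2011]. We need error terms that are uniform in the counts.

**Proposition 1:** *For a sparse graph,*
$$L(\alpha)=A(\alpha)-P(\alpha)+O(n/\alpha)\qquad(\alpha\ge1),\tag{4}$$
$$L(\alpha)=L(1)+d^{\rm eff}\log\alpha+(1-\alpha)(F+R)+O(n)\qquad(\alpha\le1).\tag{5}$$
*Moreover,*
$$A_j\asymp\frac{e_jN_j^2}{N_j+\alpha},\qquad A_j'=-w_j\mathrm{KL}(u\|\bar\theta_j),\qquad 0\le-\alpha P_j'\le\frac{r_j-1}2\cdot\frac{N_j}{N_j+w_j\alpha}.\tag{6}$$

**Proof:** Stirling's formula gives, for $y\ge0$,
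$$\log\frac{\Gamma(a+y)}{\Gamma(a)}=y\log a+(a+y-\tfrac12)\log(1+y/a)-y+O(1/a).$$
Inserting this into Eq. 1 yields Eq. 4.

For $0<a\le1\le y$, the same quantity equals $\log a+\log\Gamma(y)+a\log y+O(1)$. Up to a term free of $\alpha$, a row with $\tilde r\ge1$ non-empty cells hence contributes
$$(\tilde r-1)\log\alpha-\alpha w_j\Big[\log N_j-\frac1{r_j}\sum_k\log\max\{N_{jk},1\}\Big]+O(1).$$
The bracket is $\mathrm{KL}(u\|\theta_j^+)+O(1)$. Since $F=O(n)$, Eq. 5 follows.

The first part of Eq. 6 holds because $\mathrm{KL}(p\|u)\asymp\|p-u\|^2$ and $\bar\theta_j-u=\frac{N_j}{N_j+b}(\theta_j-u)$. The second follows by differentiation. Finally,
$$-2\alpha P_j'=\sum_k\frac{N_{jk}}{N_{jk}+b/r_j}-\frac{N_j}{N_j+b}.$$
The largest cell alone makes this non-negative, and Jensen's inequality gives the upper bound. □

Thus $A$ and $P$ are non-increasing and vanish at infinity. Integrating the last part of Eq. 6 shows, for $1\le\alpha\le\alpha'\le\infty$, that

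$$L(\alpha')-L(\alpha)\le\frac d2\log^+\frac{\min\{\alpha',N\}}{\alpha}-\big[A(\alpha)-A(\alpha')\big]+O(n),\tag{7}$$

where $\log^+=\max\{\log,0\}$. As a function of $\log\alpha$, the score can rise only slowly, although it may fall abruptly.

### 3.2 UPPER BOUND ON THE LOSS

We call $G$ *decomposable* if the parents of each node are pairwise adjacent. We call it *learned* if, among the sparse graphs, it maximizes BIC or the BDeu score at some finite ESS of at least $1/(KnN)$. By Eq. 3, this range contains every positive finite value that Eq. 2 can return.

**Proposition 2:** *Let $G$ be sparse, $\bar\alpha=\max\{1,\alpha^S\}$, and $Q=\min\{N,\,C_0n\log n\}$ for a sufficiently large constant $C_0$.*

*(a) For every data set,*
$$\Lambda(\alpha^S)\le\frac d2\log^+\frac{\min\{N,d/F\}}{\bar\alpha}+O(n).$$

*(b) If $G$ is decomposable or learned, then*
$$\Lambda(\alpha^S)\le\frac d2\log Q+O(n),$$
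*and some ESS-value in $\{\alpha^S\}\cup[1,Q]$ has loss $O(n)$.*

We postpone the proof to discuss two consequences. First, part (a) is computed from the terms of Steck's formula itself. If there are no zero counts, it gives a loss of at most $\frac d2\log(1+R/F)+O(n)$. The loss per parameter is hence bounded whenever $R=O(F)$.

Second, part (b) and Eq. 7 give a remedy for the remaining cases.

**Corollary 1:** *For a sparse graph that is decomposable or learned, the best value among $\alpha^S$ and the powers of two in $[1,Q]$ has loss $O(n)$. Finding it takes $O(\log n)$ evaluations of the score, regardless of $N$.*

**Proof of Proposition 2:** We first show that
$$A(1)-A(\bar\alpha)=O(n).\tag{8}$$
This is trivial if $\alpha^S\le1$. If $\alpha^S=\infty$, then $F=0$ and $A\equiv0$. Otherwise, a row whose counts are all at most 2 contributes $O(1)$. For every other row and $\alpha\ge1$, we claim that $\mathrm{KL}(u\|\bar\theta_j)\le C\,\mathrm{KL}(u\|\theta_j^+)$.

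If the row has no zero, the claim follows from convexity. If it has a zero, then $\theta_j^+$ has two entries with a ratio above 2, so $\mathrm{KL}(u\|\theta_j^+)\ge c$. The zero cell also gives $\mathrm{KL}(u\|\theta_j^+)\ge r_j^{-1}\log N_j-\log r_j$. Together these yield
$$\mathrm{KL}(u\|\theta_j^+)\ge c(1+\log N_j),$$
whereas $\mathrm{KL}(u\|\bar\theta_j)\le\log(1+KN_j)$. This proves the claim. By Eq. 6, these rows contribute at most $C\alpha^SR\le Cd$, and Eq. 8 follows.

Next,
$$L(\alpha)\le L(\alpha^S)+O(n)\qquad\text{for all }\alpha\le\bar\alpha.\tag{9}$$
On $[0,1]$, the main term of Eq. 5 is maximized at $\min\{1,\alpha^S\}$. On $[1,\bar\alpha]$, we use Eqs. 4 and 8 and the monotonicity of $P$.

Now let $\alpha>\bar\alpha$ and $x=\min\{\alpha,N\}$. Eq. 6 and Pinsker's inequality give $-A_j'\ge ce_j$ on $[1,N_j]$. Since $\min\{N_j,\alpha\}\ge xN_j/N$,
$$A(1)-A(\alpha)\ge c\sum_je_j\big(\min\{N_j,\alpha\}-1\big)\ge cFx-O(n).$$
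Combining this with Eqs. 7–9, we obtain
$$L(\alpha)-L(\alpha^S)\le\frac d2\log^+\frac x{\bar\alpha}-cFx+O(n).\tag{10}$$
Part (a) follows, because $\frac d2\log(xF/d)-cFx\le Cd$ for $x>d/F$.

For part (b), suppose first that every cell count is at least half of its uniform share $N/(|X_i||\Pi_i|)$. Then $d^{\rm eff}=d$, and all $N_j/N$ and all entries of the $\theta_j$ are at least $1/(2K)$. It follows that $\mathrm{KL}(u\|\theta_j)\le Ce_j$ and $R\le CF$. By (a), $\alpha^S$ has loss $O(n)$.

Otherwise, the empirical distribution $\hat p_S$ of some family $S=\{X_i\}\cup\Pi_i$ has a cell below half of its share. Pinsker's inequality gives $\mathrm{KL}(\hat p_S\|u)\ge1/(2K^2)$. We claim that
$$F\ge c\qquad\text{or}\qquad N\le Cn\log n.\tag{11}$$

Let $G$ be decomposable. Each non-empty parent set lies in the family of its last member in a topological order. By induction, the fitted distribution $\hat p(\cdot|G)$ reproduces all empirical family marginals. Hence $F=\mathrm{KL}(\hat p(\cdot|G)\|u)\ge\mathrm{KL}(\hat p_S\|u)$.

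Now let $G$ be learned. We may assume $n<N$, and it suffices to show
$$F\ge c-Cn(\log N)/N.\tag{12}$$
Let $H$ be a graph that is complete on $S$ and has no other edges. It is sparse, and its tables are marginals of those of $G$. By the chain rule, the at most $K$ rows of $H$ that belong to $S$ contribute $\mathrm{KL}(\hat p_S\|u)$ to $F_H$. As BIC equals $NF-\frac d2\log N$ up to a constant, Eq. 12 holds for BIC.

One of these rows has $N_j\ge cN$ and $e_j\ge c$. Eq. 6 also gives $P_H(\alpha)\le Cn\log(1+KN/\alpha)$. For $\alpha\ge1$, Proposition 1 therefore yields
$$L_H(\alpha)\ge\frac{N}{N+\alpha}(cN-Cn\log N),\qquad L_G(\alpha)\le\frac{N}{N+\alpha}(CFN+Cn).$$
For $1/(KnN)\le\alpha\le1$, the first bound at $\alpha=1$ and Eq. 5 give $L_H(\alpha)\ge cN-Cn\log N$, while $L_G(\alpha)\le NF$. In both ranges, $L_G(\alpha)\ge L_H(\alpha)$ implies Eq. 12. This proves Eq. 11.

Finally, consider again $\alpha>\bar\alpha$. If $x>Q$, then $N\ge x>C_0n\log n$. Hence $F\ge c$, and Eq. 10 gives $L(\alpha)\le L(\alpha^S)+O(n)$. If $x\le Q$, then Eq. 10 bounds the gain over $\alpha^S$ by $\frac d2\log Q+O(n)$, and Eq. 7 gives $L(\alpha)\le L(x)+O(n)$. Together with Eq. 9, this proves (b). □

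### 3.3 ILLUSTRATION

A fixed ESS has no comparable guarantee. If all tables are exactly uniform, a value $\alpha\ge1$ loses $\frac d2\log(1+N/\alpha)+O(n)$, which is unbounded in $N$. Steck's formula thus replaces the logarithm of the sample size by that of the number of variables.

Some condition on the graph is needed in part (b). Consider binary variables with $X_1\to X_3\leftarrow X_2$. Let the two rows with $X_1\ne X_2$ have counts $(1,3)$, and spread the other records evenly over the remaining four cells. Then $\alpha^S$ tends to a positive constant, while four evenly split rows have size of order $N$. The loss is at least $2\log N-O(1)$, although $n=3$.

## 4 HOW FAR THE FORMULA CAN BE IMPROVED

We now turn to our second contribution. The question is whether another formula, or a longer list of properties of the data, can do better than Eq. 2.

**Definition:** *A rule maps the cell counts to an ESS-value in $[0,\infty]$; it may depend arbitrarily on $G$ and $N$. It is based on $m$ statistics if it is an arbitrary function of $m$ continuous real functions of the counts. A statistic is additive if it has the form $\sum_i\varphi(\text{table of }X_i)$.*

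Steck's rule is continuous, and it is a function of two additive statistics.

### 4.1 LOWER BOUND ON THE LOSS

**Proposition 3:** *Fix $m\ge1$. Let $\nu=\min\{n,N\}\to\infty$, with $N$ even and $\log N=\nu^{o(1)}$.*

*(a) There is a forest on $n$ binary variables on which every continuous rule has, for some data set, a loss of at least*
$$(1-o(1))\,\frac d2\log\nu.$$

*(b) There is such a forest on which every rule based on $m$ statistics has, for some data set, a loss of at least*
$$(1-o(1))\,\frac{d\log\nu}{2(m+1)}.$$

*(c) For every sparse decomposable graph, some rule based on $m$ statistics has loss at most $(1+o(1))\frac{d\log\nu}{2(m+1)}$ on all data sets.*

*(d) On unweighted data, bound (a) holds for every rule whose output changes by a factor of at most $\nu^{o(1)}$ when one entry of a childless variable is altered. Bound (b) holds there for every function of $m$ additive statistics with integer terms $|\varphi|\le N^\kappa$, provided $n\ge N^{\kappa m+1}$, where $\kappa>0$ is fixed.*

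The forests have in-degree at most one and are hence decomposable. Since $\log Q=(1+o(1))\log\nu$, Propositions 2 and 3 give our main conclusion.

**Corollary 2:** *In this regime, Steck's formula is asymptotically minimax among all continuous rules on sparse decomposable graphs: its worst-case value of $\Lambda/(d\log\nu)$ tends to $\frac12$, and no continuous rule achieves less. For rules based on $m$ statistics, the minimax value tends to $\frac1{2(m+1)}$.*

The proof uses the Borsuk–Ulam theorem: a continuous map from the boundary of $[-1,1]^{m+1}$ to $\mathbb R^m$ takes the same value at some pair $v,-v$. Its use against continuous summaries is borrowed from approximation theory [DeVore *et al.*, 1989]. We apply it to data whose score rises at nearly the maximal rate of Eq. 7, except for drops that can be switched on independently.

**Proof of Proposition 3:** *Construction.* Let $M=1$ for (a) and $M=m+1$ for (b). Put $\lambda=\log N$. For $l=1,\dots,M$, let $s_l$ be an even integer nearest to $\lambda^4\nu^{(l-1)/M}$. Put $s_0=0$ and $s_{M+1}=\nu$.

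The forest has $M$ roots with $n_0=\lceil n/\lambda\rceil$ children each. The other $(1-o(1))n$ variables are isolated, so $d=(1+o(1))n$.

Each isolated variable has counts $(N/2,N/2)$, and root $l$ has counts $(s_l,N-s_l)$. In a child of root $l$, the large row is split evenly, and the small row has counts
$$(s_l/2+z,\ s_l/2-z),\qquad0\le z\le Z_l:=\lceil\lambda^{3/2}\sqrt{s_l}\,\rceil.$$
We call $z$ the *tilt* of that child. For large $\nu$ we have $Z_l\le s_l/4$. Any choice of tilts is realized by a data set, since each child can be filled in separately given its root. Integer tilts give unweighted data.

Let $T_l$ be the total fit of the children of root $l$. A tilted row has $e_j\asymp z^2/s_l^2$ and $\mathrm{KL}(u\|\bar\theta_j)\le Cz^2/s_l^2$. By Eq. 6,
$$T_l(\alpha)\le Cn\lambda^2\frac{s_l}{\alpha},\qquad T_l(0)-T_l(\alpha)\le Cn\lambda^2\frac{\alpha}{s_l}.\tag{13}$$
The only other non-zero fits are those of the roots, and each decreases at a rate of at most $\lambda$. Also, $F+R=O(n)$.

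Write $h=\frac{d}{2M}\log\nu$, and let $1\le\omega=\nu^{o(1)}$. We establish two facts.

**(i)** *Let $\lambda^2s_{l-1}\le\alpha\le\omega\lambda^2s_l$ for some $l\le M$. If $\alpha\ge\lambda^2s_l$, or if no child of root $l$ is tilted, then $\Lambda(\alpha)\ge(1-o(1))h$.*

Assume first that $\alpha\ge1$, and compare it with $\alpha'=s_{l+1}/\lambda^2\le N$. The fits $T_1,\dots,T_l$ are already $O(n)$ at $\alpha$. The remaining fits, including those of the roots, decrease by $O(n)$ on all of $[0,\alpha']$. Each isolated variable has penalty $\frac12\log(1+N/\alpha)$, which decreases by at least $\frac12\log\frac{\alpha'}{2\alpha}$. No other penalty increases, and $\alpha'/\alpha\ge\nu^{1/M-o(1)}$. Eq. 4 now gives the claim. If $\alpha<1$, then $l=1$, and Eq. 5 gives $L(\alpha)\le L(1)+O(n)$, so the case $\alpha=1$ applies.

**(ii)** *If at least half of the children of some root $l$ have tilt $Z_l$, then $\Lambda(\alpha)\ge h$ for all $\alpha\ge\lambda^2s_M$.*

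Indeed, $T_l(1)\ge cn\lambda^2$ by Eq. 6, while $T_l(\alpha)=O(n)$ by Eq. 13. Eq. 7 gives $L(1)-L(\alpha)\ge cn\lambda^2-O(n\lambda)$, which exceeds $h$.

*Part (a).* Raise all tilts continuously from $0$ to $Z_1$. Unless (i) applies at the start, the output of the rule begins above $\lambda^2s_1$. Unless (ii) applies at the end, it finishes below $\lambda^2s_1$. It then equals $\lambda^2s_1$ for some tilt, and (i) applies there.

*Part (b).* For $v$ on the boundary of $[-1,1]^{m+1}$, let $D_v$ give all children of root $l$ the tilt $Z_l\max\{v_l,0\}$. By the Borsuk–Ulam theorem, some $D_v$ and $D_{-v}$ have the same statistics, and hence receive the same output $\alpha$.

If $\alpha\ge\lambda^2s_M$, then (ii) applies to one of them, since some $|v_l|$ equals 1. Otherwise $\alpha\in[\lambda^2s_{l-1},\lambda^2s_l]$ for some $l$. In one of the two data sets no child of root $l$ is tilted, and (i) applies.

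*Part (c).* Take the grid $\alpha_0=1/\lambda$ and $\alpha_l=Q^{l/(m+1)}$ for $l=1,\dots,m$. Call an ESS-value *good* if its loss is at most
$$\frac{d\log Q}{2(m+1)}+d\log\lambda+Cn.$$
By Eqs. 3 and 5, every $\alpha\le1$ satisfies $L(\alpha)\le L(\alpha_0)+d\log\lambda+O(n)$. By Eq. 7, rounding $\alpha\in[1,2Q]$ down to one of $1,\alpha_1,\dots,\alpha_m$ costs at most $\frac{d\log Q}{2(m+1)}+O(n)$. Proposition 2(b) and Eq. 9 now imply:

- if $\alpha^S\le2Q$, every grid point whose score is within 1 of the best grid score is good;
- if $\alpha^S\ge Q$, then $\alpha^S$ has loss $O(n)$;
- if $Q\le\alpha^S\le2Q$, then $\alpha_m$ is good.

Take a simplex in $\mathbb R^m$ with vertices labelled $0,\dots,m$, and attach a segment that meets it only at vertex $m$. For $\alpha^S\le Q$, map the data to the point with barycentric weights proportional to
$$\max\Big\{0,\ 1+L(\alpha_l)-\max_{l'}L(\alpha_{l'})\Big\}.$$
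For $Q\le\alpha^S\le2Q$, move this point a fraction $\alpha^S/Q-1$ of the way to vertex $m$. Let the attached segment parametrize $\alpha^S\in[2Q,\infty]$.

This map is continuous, and its coordinates are our $m$ statistics. In the simplex, the rule returns any grid point with positive weight. On the rest of the segment, it returns $\alpha^S$. Its output is always good.

*Part (d).* In the proof of (a), raise one tilt by one unit at a time. Each step alters one entry of a childless variable. The last output that is at least $\lambda^2s_1$ is then at most $\omega\lambda^2s_1$ with $\omega=\nu^{o(1)}$, and (i) applies.

For the second claim, give $k_l\in\{0,\dots,n_0\}$ children of root $l$ the tilt $Z_l$, and leave the others untilted. There are $(n_0+1)^{m+1}$ choices, but at most $(4Mn_0N^\kappa+1)^m$ values of the statistics. For $n\ge N^{\kappa m+1}$ and large $N$, two choices collide. An integer multiple $v$ of their difference satisfies $n_0/2\le\|v\|_\infty\le n_0$. By additivity, the choices $k_l=\max\{v_l,0\}$ and $k_l=\max\{-v_l,0\}$ also collide. We conclude as in (b). □

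**Aside:** For an explicit unweighted example, take $M=1$ and give every child the tilt $\lceil\lambda\rceil$. Then $F+R\asymp n/\lambda^7$ and $\alpha^S\asymp\lambda^7$. By (i), Steck's formula loses $(\frac12-o(1))\,d\log\nu$ on these data.

### 4.2 LOCATING THE OPTIMAL ESS

A few statistics can secure a moderate loss. Steck's original question, however, was which properties of the data determine the optimal *value*. No short list of additive properties does, even for naive Bayes.

**Proposition 4:** *Let $N$ be even and sufficiently large. Choose any $m\le N/2-\log N-2$ additive statistics, with arbitrary real functions $\varphi$, and any $\delta>0$. There are a naive Bayes graph on binary variables and two unweighted data sets of size $N$, without zero cell counts, such that*

- *each statistic differs by less than $\delta$ between the two data sets;*
- *the optimal ESS is $\infty$ for one of them, and every optimal ESS is below 1 for the other.*

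*If the functions $\varphi$ are rational-valued, the statistics can be made equal.*

The order $N$ is best possible. By Eq. 1, the whole function $L$ is determined by the histograms of the cell counts and row totals for each table shape, which amount to $O(N)$ additive statistics. The number of variables in Proposition 4 depends on the statistics and may be very large.

**Proof:** Put $\tau=\lceil\log N\rceil$, $t=\tau+1$ and $y=N/2-t$, so that $m<y$. The root has counts $(2t,2y)$. We write functions of $\alpha$ in terms of $b=\alpha/2$. By Eq. 1, a *balanced* child, with rows $(t,t)$ and $(y,y)$, contributes $-W$ to $L$, where
$$W=\sum_{l=0}^{t-1}\log\Big(1+\frac1{b+2l}\Big)+\sum_{l=0}^{y-1}\log\Big(1+\frac1{b+2l}\Big).$$
A child of type $0$ has the first row replaced by $(2t-1,1)$. A child of type $k\in\{1,\dots,y-1\}$ instead has the second row replaced by $(y+k,y-k)$. Type $k$ contributes $\Delta_k-W$, where, with $g=b+2y-1$,
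$$\Delta_0=\sum_{l=1}^{\tau}\log\Big(1+\frac{2\tau}{b+2l}\Big),\qquad\Delta_k=2\sum_{l=1}^k\operatorname{artanh}\frac{2l-1}g\quad(k\ge1).$$
The ratios $f_k=\Delta_k/W$ extend continuously to $b\in[0,\infty]$ and vanish at $0$. They are linearly independent: for $k\ge1$, the rational function $\Delta_k'$ has a pole at $b=-(2y+2k-2)$ that its predecessors lack.

*Step 1: a peak at a small ESS.* We have $W(\frac14)\sim\tau/2$ and $\Delta_0(\frac14)\sim2\tau\log2$. Hence $\gamma:=f_0(\frac14)$ lies in $(2,3)$ for large $N$. We claim that $f_0<\gamma$ on $[\frac12,\infty]$.

A telescoping sum gives $-W'\le2/b$. For $b\le\tau$,
$$-\Delta_0'\ge\frac25\sum_{l=1}^\tau\frac1{b+2l}.$$
The right side is at least $c$, and it is at least $c\log\tau$ when $b\le\frac12$. Integrating from $\frac14$, we obtain for $\frac12\le b\le\tau^3$ and large $N$ that
$$\Delta_0(b)-\gamma W(b)\le6\log(4b)-c\big(\log\tau+\min\{b,\tau\}\big)<0.$$
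For $b\ge\tau^3$, we have $\Delta_0\le2\tau^2/b$. The first $\tau^3$ terms of the second sum in $W$ give $W\ge\tau^3/(3b)$. Thus $f_0\le6/\tau$ there, which proves the claim.

For $x\in\mathbb R^y$, put $f_x=\sum_kx_kf_k$ and $\mu(x)=\max f_x$. The set
$$\Omega=\Big\{x\in(0,\infty)^y:\ \mu(x)>\sum_kx_k,\quad\mu(x)>\max_{[1/2,\infty]}f_x\Big\}$$
is open. It is non-empty, as it contains the positive vectors near $(1,0,\dots,0)$.

*Step 2: changing the peak without changing the statistics.* Let $\phi_k\in\mathbb R^m$ be the change in the statistics when a balanced child is replaced by one of type $k$. Since $m<y$, there is a vector $v\ne0$ with $\sum_kv_k\phi_k=0$. The analytic function $f_v$ is not identically zero, so it has at most countably many zeros in $(0,\infty)$.

For every $b>0$, the equation $f_x'(b)=0$ defines a proper hyperplane. Otherwise the derivative of
$$\frac{f_2}{f_1}=1+\frac{\operatorname{artanh}(3/g)}{\operatorname{artanh}(1/g)}$$
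would vanish at $b$. This is impossible because $z\operatorname{artanh}'(z)/\operatorname{artanh}(z)$ is strictly increasing, as holds for any power series with non-negative coefficients and at least two terms.

Choose $x\in\Omega$ outside the hyperplanes that belong to the zeros of $f_v$. The maximum of $f_x$ is attained at some $b_1\in(0,\frac12)$. There $f_x'(b_1)=0$, and hence $f_v(b_1)\ne0$. Changing the sign of $v$ if necessary, we may assume $f_v(b_1)>0$.

For small $\eta>0$, the vector $\tilde x=x+\eta v$ is positive and has $\mu(\tilde x)>\mu(x)$. Both $\sum_k\tilde x_k$ and $\max_{[1/2,\infty]}f_{\tilde x}$ remain below $\mu(x)$. After a common rescaling, both vectors have sum below 1, and
$$\mu(x)<1<\mu(\tilde x),\qquad\max_{[1/2,\infty]}f_{\tilde x}<1,\qquad\sum_k(x_k-\tilde x_k)\phi_k=0.\tag{14}$$

*Step 3: rounding.* By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $n'$ for which $n'x$ and $n'\tilde x$ are as close to integer vectors as we wish. Take $n'$ children, let these two integer vectors give the numbers of each type in the two data sets, and make the other children balanced. By Eq. 14, the statistics can be brought within $\delta$ of each other. If the $\phi_k$ are rational, a sufficiently small $\delta$ forces equality.

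The root's contribution to $L$, divided by $W$, is bounded on $(0,\infty)$: both are of order $|\log b|$ near zero, and near infinity they are $O(1/b)$ and of order $1/b$, respectively. As $n'$ grows, $L/(n'W)$ therefore converges uniformly to $f_x-1$ for the first data set and to $f_{\tilde x}-1$ for the second.

For large $n'$, Eq. 14 gives $L(\alpha)<0=L(\infty)$ at every finite $\alpha$ for the first data set. For the second, $L$ is positive somewhere in $0<\alpha<1$ and non-positive for all $\alpha\ge1$. □

## 5 CONCLUSIONS

We have determined the leading term of the worst-case loss of Steck's formula, and how far it can be reduced. On sparse graphs that are decomposable or learned, the loss is at most about $\frac d2\log\min\{n,N\}$. No continuous formula improves on this for decomposable graphs when $\log N=\nu^{o(1)}$. A better guarantee requires a rule that jumps between peaks of the marginal likelihood, and $m$ continuous statistics then gain exactly a factor of $m+1$. Determining the optimal ESS-value itself, even roughly, takes a number of additive statistics proportional to the sample size.

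These are asymptotic worst-case statements about the choice of the ESS for a given graph. They do not address the convergence of the alternating algorithm, and they are compatible with the accuracy Steck observed on small networks. For networks with many variables and rare parent states, they suggest checking the formula against the short grid of Corollary 1.
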